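# Dimension-Free Function Space Regularization with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we prove that shallow models that agree on random noise must also agree on data. Function space methods for decentralized federated learning penalize disagreement under a reference measure chosen without seeing the clients' data. For general functions, passing from this measure to the data costs a factor exponential in the dimension. We show that for every sum of $k$ ridge functions, the mean square on any data of radius $\rho$, smoothed at scale $\delta$, is at most $4k\rho/\delta$ times the mean square under $N(0,\rho^2I)$. This covers networks with one hidden layer, with no condition on their weights and no dependence on the dimension. Over a wide range of parameters, no reference measure does better by more than a constant factor. We extend the inequality to sums of low-dimensional functions, including forests of shallow oblique trees, and show that deep models admit no such bound. As consequences, we obtain polynomial bounds on the penalty coefficient, on the number of Monte Carlo samples and, for convex model classes, on the number of communication rounds, under arbitrary client heterogeneity.

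## 1 Introduction

Federated Learning (FL) asks a group of clients to fit a model to the union of their data while each keeps its own data private. In the decentralized setting there is no server, and clients reach agreement by exchanging models with their neighbors. Comparing these models as functions is attractive, since it requires neither a common architecture nor a common parametrization.

The FedFun framework (Anonymous, n.d.) makes this comparison without any shared data. Each client minimizes a kernel-smoothed squared error plus the squared $L^2$ distance to its neighbors' models. The distance is taken over a bounding box and can be estimated by evaluating the models on uniform noise. The method therefore relies on the premise that agreement on noise implies agreement on data.

In high dimension this premise looks untenable. A box kernel of radius $\delta$ in $\mathbb R^p$ has height $(2\delta)^{-p}$, a factor that enters the constants in the analysis of FedFun, and a noise sample essentially never lands near a data point. The authors of FedFun nevertheless observe stable learning in moderate dimension. They leave open whether some choice of inner product and sampling strategy is efficient in high dimension.

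**Contributions:** We answer this question for shallow models with a new inequality. Let $Z\sim N(0,I_p)$ and $f(x)=\sum_{i=1}^k g_i(w_i\cdot x)$, where the $w_i$ are arbitrary and the $g_i$ are any measurable functions of polynomial growth. Then

$$\mathbb E\,|f(x+\delta Z)|^2\;\le\;\frac{4k\rho}{\delta}\;\mathbb E\,|f(\rho Z)|^2\qquad\text{for all } |x|\le\rho,\ 0<\delta\le\rho/2. \tag{1}$$

The two Gaussians in (1) are nearly singular when $p$ is large, and for unrestricted $f$ the best constant is at least $(\rho/\delta)^p$. Our results are as follows.

- **Dimension-free transfer.** We prove (1), together with a version for sums of functions of $r$ linear projections each (Theorems 1 and 2).
- **An optimal reference measure.** Over a wide range of parameters, every reference measure has constant $\Omega(k\rho/\delta)$, so a Gaussian is optimal up to an absolute factor (Theorem 3). The uniform measure on the bounding box has an exponential constant already for a single ReLU.
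- **Polynomial cost of consensus.** With a polynomial penalty coefficient and polynomially many noise samples, the penalized objective controls the clients' risk on each other's data (Theorem 4 and Proposition 2).
- **A limit on depth.** For networks with two hidden layers and for deep trees, every data-independent reference measure has an exponential constant (Propositions 3 and 4).

## 2 Related Work

Benjamin et al. (2019) propose regularizing neural networks by $L^2$ distances, and Lin et al. (2020) align federated models by distillation. More recently, Taya et al. (2026) realize ADMM in function space through distillation, and Fang et al. (2026) analyze asynchronous distillation in the Hilbert space of predictions on a reference measure. Our question is complementary to these convergence analyses. We ask what agreement under the reference measure implies on data that the measure does not cover.

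Inequalities such as (1) are called transfer inequalities in the study of covariate shift. Kalavasis et al. (2024) prove them for low-degree polynomials without the usual density ratio bound, and point out that their results do not extend to neural networks. Dong & Ma (2023a) treat models that are additive over fixed, well-conditioned features. Dong & Ma (2023b) study when small $L^2$ error gives small uniform error. They show that uniform recovery of bounded-norm ReLU networks of infinite width needs exponentially many samples. The finite-width results that they survey recover the parameters, and need conditioning assumptions, queries, or a sample size exponential in the width. Chen et al. (2021) learn ReLU networks from queries without conditioning assumptions, by merging nearly identical units. To our knowledge, no earlier transfer inequality for networks has a constant that is polynomial in the width and independent of the weights, the activation and the dimension.

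The closest earlier result in technique is the variant of Schur's product theorem due to Vybíral (2020): a real $k\times k$ correlation matrix $C$ satisfies $C\circ C\succeq \frac1k\mathbf 1\mathbf 1^\top$. He deduces that a sum $f$ of $k$ pure frequencies satisfies $|f(0)|^2\le k\,\mathbb E|f(Z)|^2$. Our Lemma 1 is a rank form of his inequality combined with Schur's theorem, and the underlying idea is his. What we add is a comparison, across all Hermite degrees at once, between a sum of ridge functions and a single function of one variable.

Lower bounds on network width use related structure. Eldan & Shamir (2016) exploit the fact that the spectrum of a shallow network lies on few lines. Bortolotto et al. (2026) use Hermite expansions of ridge functions to prove depth separation under the Gaussian measure, and Dogariu & Bruna (2026) use ranks of Hermite matricizations. These works bound the error in approximating particular targets, whereas we compare two norms on the whole class.

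## 3 Method

We first write the FedFun objective with a general reference measure, then isolate the constant that governs it.

### 3.1 Regularization under a Reference Measure

There are $n\ge2$ clients on a graph with edge set $E$ and Laplacian $L$. Client $i$ has a risk $R_i$ and holds a model $h_i:\mathbb R^p\to\mathbb R^q$ from a class $\mathcal H$. Let $\mu$ be a probability measure on $\mathbb R^p$ with $\mathcal H\subseteq L^2(\mu)$, and write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm. The penalized objective is

$$J[\mathbf h]=\frac1n\sum_{i}R_i[h_i]+\frac{\lambda}{2n}\sum_{\{i,j\}\in E}\|h_i-h_j\|_\mu^2, \tag{2}$$

and the proximal gradient update of FedFun is

$$h_i^{t+1}\in\underset{h\in\mathcal H}{\arg\min}\ R_i[h]+\frac1{2\gamma}\|h-h_i^t\|_\mu^2+\lambda\sum_jL_{ij}\langle h,h_j^t\rangle_\mu. \tag{3}$$

Objective (2) evaluates each model only on its owner's data. The quantity we want to be small is the average global risk

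$$G[\mathbf h]=\frac1n\sum_i\bar R[h_i],\qquad \bar R[h]=\frac1n\sum_jR_j[h].$$

### 3.2 The Transfer Constant

Fix a data radius $\rho$ and a smoothing scale $0<\delta\le\rho/2$. The *transfer constant* $\kappa(\mathcal F,\mu)$ of a class $\mathcal F$ is the least $\kappa$ such that

$$\mathbb E\,|f(x+\delta Z)|^2\le\kappa\,\|f\|_\mu^2\qquad\text{for all } f\in\mathcal F,\ |x|\le\rho, \tag{4}$$

and is infinite if there is none. We will see that the transfer constant of the difference class $\mathcal H-\mathcal H$ determines how large $\lambda$ must be for $J$ to control $G$.

Our proposal is to take $\mu=\mu_\rho:=N(0,\rho^2I)$. For data in $[-1,1]^p$ we have $\rho=\sqrt p$, so *each coordinate* of the noise has standard deviation $\sqrt p$. In high dimension, almost every noise sample lies far outside the bounding box.

## 4 Transfer and Convergence

We bound the transfer constant, show that the bound is optimal, and apply it to (2) and (3). Proofs not given here are in Appendix A.

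**Notation.**

- $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|L\|$ is the spectral norm of $L$.
- $P_tf(x)=\mathbb Ef(x+\sqrt t\,Z)$.
- $\mathcal S_{k,r}$ is the class of functions $f(x)=\sum_{i=1}^kg_i(W_ix)$, where $W_i\in\mathbb R^{r\times p}$ and $g_i:\mathbb R^r\to\mathbb R^q$ is Borel with at most polynomial growth. It is closed under affine changes of variable and under $P_t$. The class $\mathcal S_{k,1}$ consists of sums of $k$ ridge functions.

**Assumption 1.** The risks are $R_i[h]=\mathbb E|h(X_i+\delta Z)-Y_i|^2$, where $|X_i|\le\rho$ almost surely, $Z$ is independent of $X_i$, and $Y_i$ is square-integrable.

This includes the smoothed empirical risk of any data set in the ball. No relation between the clients is assumed, so the data may be split by class.

**Assumption 2.** The graph is connected. We write $\nu>0$ for the second-smallest eigenvalue of $L$.

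**Assumption 3.** $\mathcal H\subseteq\mathcal S_{k,r}$ with $r\le p$.

Then $\mathcal H-\mathcal H\subseteq\mathcal S_{2k,r}$. Clients may use different directions and activations, and $\mathcal H$ need not be convex.

For a single ridge function, (1) is a one-dimensional change of measure. The difficulty with sums is cancellation: the terms can be arbitrarily large compared with $f$, so they cannot be estimated separately. The following lemma, which follows Vybíral (2020), uses only a rank and is unaffected by cancellation.

**Lemma 1.** *Let $w_1,\dots,w_N\in\mathbb R^p$ be unit vectors and $D_j=\dim\operatorname{span}\{w_i^{\otimes j}\}$. For all $c\in\mathbb R^N$ and integers $m,j\ge0$,*

$$\Big|\sum_ic_iw_i^{\otimes m}\Big|^2\le D_j\Big|\sum_ic_iw_i^{\otimes(m+2j)}\Big|^2.$$

Our main result compares two Gaussians with the same center.

**Theorem 1.** *For every $f\in\mathcal S_{k,1}$, $x\in\mathbb R^p$ and $0<a\le b$,*

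$$P_a|f|^2(x)\le k\,(b/a)^{1/2}\,P_b|f|^2(x). \tag{5}$$

*Proof.* Output coordinates can be treated separately, so let $q=1$. By affine invariance, take $x=0$ and $b=1$, and put $\theta=\sqrt a$. Write $f(z)=\sum_{i=1}^kg_i(w_i\cdot z)$ with unit vectors $w_i$. The law of $\theta Z$ has density at most $\theta^{-p}$ relative to that of $Z$, so both sides of (5) are continuous on $L^2(\mu_1)$. We may therefore assume that the $g_i$ are polynomials.

Let $\psi_\ell$ be the orthonormal Hermite polynomials for $N(0,1)$. For unit vectors $w,w'$ we have $\mathbb E\,\psi_\ell(w\cdot Z)\psi_m(w'\cdot Z)=\mathbf 1\{\ell=m\}(w\cdot w')^\ell$. Expanding $g_i=\sum_\ell c_{i\ell}\psi_\ell$ gives

$$\mathbb Ef(Z)^2=\sum_\ell|T_\ell|^2,\qquad T_\ell=\sum_ic_{i\ell}\,w_i^{\otimes\ell}. \tag{6}$$

Comparing powers of $s$ in $e^{s\theta y-s^2/2}=e^{s\theta y-(s\theta)^2/2}\,e^{-(1-\theta^2)s^2/2}$ gives the dilation formula

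$$\psi_\ell(\theta y)=\sum_{m+2j=\ell}(-1)^j\alpha_{mj}\,\psi_m(y),\qquad \alpha_{mj}=\frac{\theta^m(1-\theta^2)^j}{2^j\,j!}\sqrt{\frac{(m+2j)!}{m!}}\ \ge0. \tag{7}$$

Apply (6) to the function $f(\theta\,\cdot)$. By the triangle inequality and Lemma 1 with $D_j\le k$,

$$\mathbb Ef(\theta Z)^2=\sum_m\Big|\sum_j(-1)^j\alpha_{mj}\sum_ic_{i,m+2j}\,w_i^{\otimes m}\Big|^2\le k\sum_m\Big(\sum_j\alpha_{mj}|T_{m+2j}|\Big)^2. \tag{8}$$

The signs discarded in (8) can all be absorbed into one univariate polynomial,

$$v=\sum_\ell(-1)^{\lfloor\ell/2\rfloor}\,|T_\ell|\,\psi_\ell.$$

By (7), the coefficient of $\psi_m$ in $v(\theta\,\cdot)$ is $(-1)^{\lfloor m/2\rfloor}\sum_j\alpha_{mj}|T_{m+2j}|$. Hence the right side of (8) equals $k\,\mathbb Ev(\theta Z_1)^2$. In one dimension the density ratio is at most $1/\theta$, so

$$\mathbb Ef(\theta Z)^2\le\frac k\theta\,\mathbb Ev(Z_1)^2=\frac k\theta\sum_\ell|T_\ell|^2=\frac k\theta\,\mathbb Ef(Z)^2.\qquad\square$$

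For general $f$, the sharp factor in (5) is $(b/a)^{p/2}$, as in the parabolic Harnack inequality (Li & Yau, 1986). Theorem 1 replaces the dimension by one at the cost of a factor $k$.

When $k\le p$, the constant is sharp within a factor $\sqrt2$ as $\theta\to0$. Indeed, let $g$ be the density of $N(0,\theta^2)$ relative to $N(0,1)$, and let $f(z)=1+\sum_{i\le k}(g(z_i)-1)$. Then

$$\mathbb Ef(\theta Z)=\mathbb Ef(Z)^2=1+k\Big(\frac1{\theta\sqrt{2-\theta^2}}-1\Big),$$

and by Jensen's inequality $\mathbb Ef(\theta Z)^2/\mathbb Ef(Z)^2$ is at least this number.

For $r>1$ the ranks $D_j$ are unbounded, and the argument above controls only the mean of $f$. Localizing in frequency recovers the mean square.

**Theorem 2.** *For every $f\in\mathcal S_{k,r}$ with $r\le p$, every $x\in\mathbb R^p$ and $0<2a\le b$,*

$$P_a|f|^2(x)\le k\Big(2\min\{k,p/r\}\,\frac ba\Big)^rP_b|f|^2(x).$$

Moving the center of the wide Gaussian to the origin costs only an absolute constant. This gives (1) and its extension.

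**Corollary 1.** *For $r\le p$,*

$$\kappa(\mathcal S_{k,1},\mu_\rho)\le\frac{4k\rho}\delta,\qquad \kappa(\mathcal S_{k,r},\mu_\rho)\le4k\Big(2\min\{k,p/r\}\,\frac{\rho^2}{\delta^2}\Big)^r.$$

Next, Theorem 3 shows that no other reference measure does substantially better on $\mathcal S_{k,1}$.

**Theorem 3.** *Suppose $\log(k\rho/\delta)\le\min\{p/8,\ \rho^2/(16p\delta^2)\}$. Then every probability measure $\mu$ on $\mathbb R^p$ satisfies*

$$\kappa(\mathcal S_{k,1},\mu)\ge\frac{e^{-8}}{16}\cdot\frac{k\rho}\delta.$$

For $\rho=\sqrt p$, the hypothesis allows $k\rho/\delta$ to be exponential in $\min\{p,\delta^{-2}\}$. Throughout this range, $\inf_\mu\kappa(\mathcal S_{k,1},\mu)=\Theta(k\rho/\delta)$.

We now return to the federated problem.

**Theorem 4.** *Under Assumptions 1–3, let $\kappa=\kappa(\mathcal H-\mathcal H,\mu)$ be finite. Then for every $\mathbf h\in\mathcal H^n$,*

$$G[\mathbf h]\le\Big(1+\frac{4\kappa}{\lambda\nu}\Big)J[\mathbf h]. \tag{9}$$

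*Conversely, for two clients, no factor smaller than $4\kappa/(\lambda\nu)$ is valid for all risks satisfying Assumption 1.*

Set $\lambda=4\kappa/(\nu\varepsilon)$. Since $J[(h,\dots,h)]=\bar R[h]$, any $\mathbf h$ that minimizes (2) to within $\eta$ satisfies

$$G[\mathbf h]\le(1+\varepsilon)\Big(\inf_{h\in\mathcal H}\bar R[h]+\eta\Big).$$

For $r=1$ and $\mu=\mu_\rho$, it suffices to take $\lambda=32k\rho/(\delta\nu\varepsilon)$. No convexity of $\mathcal H$ and no spectral gap of the risks is needed. Combining (9) with the standard proximal gradient estimate (Beck & Teboulle, 2009) bounds the number of rounds.

**Corollary 2.** *In the setting of Theorem 4, run (3) from a common model $h^0\in\mathcal H$ with $\lambda=4\kappa/(\nu\varepsilon)$ and $\gamma=1/(\lambda\|L\|)$, and suppose the local minima are attained. Let $h\in\mathcal H$ be such that $\mathcal H$ contains the segment from each iterate $h_i^t$ to $h$. Then*

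$$G[\mathbf h^T]\le(1+\varepsilon)(\bar R[h]+\varepsilon)\qquad\text{whenever}\qquad T\ge\frac{2\kappa\|L\|\,\|h-h^0\|_\mu^2}{\nu\varepsilon^2}.$$

Any upper bound on $\kappa$ may be used in these statements. The segment condition always holds for convex $\mathcal H$, such as a projection pursuit class with fixed directions and nonparametric profiles. For the class of all width-$k$ networks, it holds for every $h$ of width $k'$ as long as the iterates leave $k'$ units unused, in the spirit of Haeffele & Vidal (2017).

## 5 Examples

We next treat the kernel and the sampling scheme used in FedFun, and then its two model classes.

### 5.1 Box Kernels

FedFun smooths with a uniform kernel. This costs only a polynomial factor, because a box is dominated by a mixture of narrow Gaussians.

**Proposition 1.** *Let $U$ be uniform on $[-\delta,\delta]^p$, and put $\rho'=\rho+2\delta\sqrt p$ and $\delta'=\delta/(p\sqrt{2\log(p+1)})$. For every Borel $f$ and $|x|\le\rho$,*

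$$\mathbb E|f(x+U)|^2\le e^2\sup_{|x'|\le\rho'}\mathbb E|f(x'+\delta'Z)|^2.$$

Corollary 1 therefore applies with $(\rho',\delta')$ in place of $(\rho,\delta)$. For data in $[-1,1]^p$ and $\delta\le1$, the transfer constant of $\mathcal S_{k,1}$ for the box kernel is $O(kp^{3/2}\sqrt{\log(p+1)}/\delta)$. Inequality (9) and Corollary 2 use the kernel only through this constant, so they carry over.

### 5.2 Monte Carlo Approximation

Draw $M$ independent points from $\mu$, for example from a shared seed. Let $\hat J$ be (2) with $\mu$ replaced by their empirical measure. We make the usual measurability assumptions of empirical process theory.

**Proposition 2.** *In the setting of Theorem 4, suppose that $\|f\|_{L^4(\mu)}\le B$ for all $f\in\mathcal H-\mathcal H$. Suppose also that the sets $\{|f|>s\}$, for $f\in\mathcal H-\mathcal H$ and $s\ge0$, have VC dimension at most $d$. Put $\eta=4(d\log(2M+1)+\log(4/\beta))/M$. With probability at least $1-\beta$, simultaneously for all $\mathbf h\in\mathcal H^n$ and all risks satisfying Assumption 1,*

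$$\sqrt{G[\mathbf h]}\le\sqrt{\Big(1+\frac{8\kappa}{\lambda\nu}\Big)\hat J[\mathbf h]}+B\sqrt{2\kappa}\,\eta^{1/4}.$$

Thus $M=\tilde O(d\kappa^2B^4/\varepsilon^4)$ points make the last term at most $\varepsilon$. One noise set, drawn in advance, serves for every round and every data set.

### 5.3 Neural Networks

A network $h(x)=\sum_{i\le k}a_i\sigma(w_i\cdot x+b_i)$ lies in $\mathcal S_{k,1}$ for every activation $\sigma$ of polynomial growth. A layer of gated units lies in $\mathcal S_{k,2}$, and a layer of maxout units with $r$ pieces lies in $\mathcal S_{k,r}$.

Consider scalar ReLU networks with $\sum_i|a_i|(\rho|w_i|+|b_i|)\le A$. Under $\mu_\rho$, Proposition 2 applies with $\kappa\le8k\rho/\delta$, $B=3A$ and $d=O(kp\log(2kp))$ (Bartlett et al., 2019). The Monte Carlo cost is therefore polynomial in all parameters.

For Lipschitz activations, the smoothing can be removed altogether.

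**Corollary 3.** *Let $f(x)=\sum_{i\le k}g_i(w_i\cdot x)$ with $\sum_i\operatorname{Lip}(g_i)|w_i|\le\Lambda$. Then*

$$\sup_{|x|\le\rho}|f(x)|\le3\big(k\rho\Lambda\|f\|_{\mu_\rho}^2\big)^{1/3}+3\sqrt k\,\|f\|_{\mu_\rho}.$$

For ReLU networks without biases, $\|f\|_{\mu_1}^2$ is $p$ times the mean square of $f$ on the unit sphere. Two such networks are therefore uniformly $\varepsilon$-close on the sphere once their $L^2$ distance there is $1/\mathrm{poly}(k,p,\Lambda,1/\varepsilon)$. So the obstruction to uniform recovery found by Dong & Ma (2023b) at infinite width does not occur at any polynomial width, however ill-conditioned the weights are.

Both the choice of noise and the restriction on depth matter.

**Proposition 3.** *(a) Let $\mu$ be uniform on $[-1,1]^p$ and $\rho=\sqrt p$. A single ReLU has transfer constant at least $e^{p/32}/9$, witnessed by a data point inside the box.*

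*(b) For every $\mu$ and $r\le p$, ReLU networks with two hidden layers and $2r+1$ hidden units have transfer constant at least $\frac14\big(\rho/(4e\delta\sqrt r)\big)^r$.*

With $r=p$ and $\rho=\sqrt p$, the bound in (b) is $\frac14(4e\delta)^{-p}$.

### 5.4 Decision Trees

The indicator of a leaf at depth at most $r$ depends on at most $r$ linear projections, whether the splits are axis-aligned or oblique. A forest of such trees with $k$ leaves in total thus lies in $\mathcal S_{k,r}$. At any fixed depth, Corollary 1 gives a transfer constant polynomial in $k$ and $\rho/\delta$. The exponential dependence on depth cannot be avoided.

**Proposition 4.** *For every $\mu$ and $r\le p$, axis-aligned trees of depth $2r$ with $2r+1$ leaves have transfer constant at least $\big(2\rho/(3\delta\sqrt r)\big)^r$.*

In particular, let $\rho=\sqrt p$, $\delta\le1/2$ and $2\le r\le\sqrt p$. Then the best transfer constant achievable for trees of depth $r$ is $(p/\delta)^{\Theta(r)}$.

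## 6 Discussion

These results show that a reference measure need not cover the data. A shallow model cannot be large near a data point and negligible under wide Gaussian noise, and for sums of ridge functions the extent to which it can try is of order exactly $k\rho/\delta$. We close with the limitations of the analysis.

Theorem 4 and Proposition 2 hold for non-convex classes, but they do not say that (3) finds a global minimizer of (2). Our bound on the number of rounds needs the segment condition of Corollary 2. The population inequalities allow arbitrary weights, whereas the sampling bound needs a moment condition. Theorem 3 concerns ridge functions with free profiles, so a fixed activation might admit a smaller constant.

We report no experiments. The network used in the FedFun experiments has two hidden layers, so Theorem 1 does not cover it. Proposition 3 suggests that an explanation of its behavior must use properties of training, and that worst-case guarantees for deep models require a reference measure adapted to the data or to the exchanged models.

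Lastly, Theorem 2 is probably not sharp. It would be interesting to know whether its factor can be replaced by $k(b/a)^{r/2}$, which is what Theorem 1 gives for $r=1$.

## References

Anonymous. Decentralized federated learning with function space regularization. Manuscript under double-blind review, n.d.

Peter L. Bartlett, Nick Harvey, Christopher Liaw, and Abbas Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

Amir Beck and Marc Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

Ari Benjamin, David Rolnick, and Konrad Kording. Measuring and regularizing networks in function space. In *ICLR*, 2019.

Cynthia Bortolotto, Francisco Ganacim, and Roberto I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

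Stéphane Boucheron, Olivier Bousquet, and Gábor Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Sitan Chen, Adam Klivans, and Raghu Meka. Efficiently learning one hidden layer ReLU networks from queries. In *NeurIPS*, 2021.

Evan Dogariu and Joan Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.

Kefan Dong and Tengyu Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. In *ICLR*, 2023a.

Kefan Dong and Tengyu Ma. Toward $L_\infty$-recovery of nonlinear functions: A polynomial sample complexity bound for Gaussian random fields. In *COLT*, 2023b.

Ronen Eldan and Ohad Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

Lucas Qingyang Fang, Tiyao Liu, Jinhao Jing, Zeji Li, Kaijie Chen, Harikrishna Kuttivelil, and Katia Obraczka. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952, 2026.

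Benjamin D. Haeffele and René Vidal. Global optimality in neural network training. In *CVPR*, 2017.

Alkis Kalavasis, Ilias Zadik, and Manolis Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.

Peter Li and Shing-Tung Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 156:153–201, 1986.

Tao Lin, Lingjing Kong, Sebastian U. Stich, and Martin Jaggi. Ensemble distillation for robust model fusion in federated learning. In *NeurIPS*, 2020.

Akihito Taya, Yuuki Nishiyama, and Kaoru Sezaki. Function-space ADMM for decentralized federated learning: A control theoretic perspective. arXiv:2605.09356, 2026.

Jan Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368:107140, 2020.

## A Proofs

This appendix gives the remaining proofs in the order of the statements.

**Proof of Lemma 1.** For $I\in[p]^m$, let

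$$M_I=\sum_ic_i\,(w_i^{\otimes m})_I\;w_i^{\otimes j}(w_i^{\otimes j})^\top.$$

This matrix is symmetric of rank at most $D_j$. Cauchy–Schwarz applied to its eigenvalues gives $(\operatorname{tr}M_I)^2\le D_j|M_I|^2$. Since $|w_i|=1$, the trace of $M_I$ is entry $I$ of $\sum_ic_iw_i^{\otimes m}$. The entries of all the $M_I$ together are the entries of $\sum_ic_iw_i^{\otimes(m+2j)}$. Summing over $I$ proves the claim. $\square$

For Theorem 2 we first bound the mean.

**Lemma 2.** *For any $r\ge1$, any real or complex valued $u\in\mathcal S_{k,r}$, and $0<\tau\le t$,*

$$|P_\tau u(x)|^2\le k\,(t/\tau)^r\,P_t|u|^2(x).$$

*Proof.* Real and imaginary parts can be treated separately. As in Theorem 1, take $x=0$, $t=1$ and $\theta^2=\tau$, and assume that the $i$-th term of $u$ is a polynomial on a subspace $V_i$ of dimension between $1$ and $r$.

Powers of linear forms span the polynomials on $V_i$. Hence $u(z)=\sum_{l,\ell}c_{l\ell}\psi_\ell(w_l\cdot z)$ for finitely many unit vectors $w_l\in\bigcup_iV_i$. The tensors $w_l^{\otimes j}$ lie in $\sum_i\operatorname{Sym}^j(V_i)$, so $D_j\le k\binom{j+r-1}{j}$. Define $T_\ell$ as in (6). By (7), Lemma 1 with $m=0$, and Cauchy–Schwarz,

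$$|\mathbb Eu(\theta Z)|^2\le\Big(\sum_j\alpha_{0j}\sqrt{D_j}\,|T_{2j}|\Big)^2\le\Big(\sum_j\alpha_{0j}^2D_j\Big)\,\mathbb Eu(Z)^2.$$

Finally, $\alpha_{0j}^2=\binom{2j}j4^{-j}(1-\theta^2)^{2j}\le(1-\theta^2)^j$ and $\sum_j\binom{j+r-1}j(1-\theta^2)^j=\theta^{-2r}$. $\square$

**Proof of Theorem 2.** We may take $q=1$. Let $e_\xi(y)=e^{\mathrm i\xi\cdot y}$, and let $\varphi_s$ be the density of $N(0,sI)$. As a function of $\xi$, $P_s(e_\xi f)(x)$ is the Fourier transform of $f(\cdot)\varphi_s(x-\cdot)$. Since $\varphi_s^2=(4\pi s)^{-p/2}\varphi_{s/2}$, Plancherel's theorem gives

$$\int_{\mathbb R^p}|P_s(e_\xi f)(x)|^2\,d\xi=(\pi/s)^{p/2}\,P_{s/2}|f|^2(x). \tag{10}$$

Set

$$s=2a,\qquad \tau=\frac{sr}{p+r},\qquad t=b-a+\frac\tau2.$$

Then $\tau\le a\le t\le b$ and $t+(s-\tau)/2=b$. Each term of $e_\xi f$ depends only on $(W_iy,\ \xi\cdot y)$, so $u_\xi=P_{s-\tau}(e_\xi f)$ lies in $\mathcal S_{k,r+1}$. By Lemma 2,

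$$|P_s(e_\xi f)(x)|^2=|P_\tau u_\xi(x)|^2\le k(t/\tau)^{r+1}P_t|u_\xi|^2(x).$$

Integrate over $\xi$, using Tonelli's theorem and (10) on both sides. This gives

$$P_a|f|^2(x)\le k\Big(\frac t\tau\Big)^{r+1}\Big(\frac s{s-\tau}\Big)^{p/2}P_b|f|^2(x)\le k\,e^{r/2}\Big(\frac{pb}{ra}\Big)^{r+1}P_b|f|^2(x), \tag{11}$$

where we used $s/(s-\tau)=1+r/p$ and $t/\tau\le b(p+r)/(2ar)\le pb/(ra)$.

The standard tensor power trick removes the extra exponent. The function $F(y_1,\dots,y_N)=\prod_lf(y_l)$ on $\mathbb R^{pN}$ lies in $\mathcal S_{k^N,rN}$. It satisfies $P_a|F|^2(x,\dots,x)=(P_a|f|^2(x))^N$, and likewise for $b$. Apply (11) to $F$, take $N$-th roots and let $N\to\infty$ to obtain

$$P_a|f|^2(x)\le k\Big(\frac{\sqrt e\,pb}{ra}\Big)^rP_b|f|^2(x).$$

If $kr<p$, then $f$ depends only on the projection onto a subspace of dimension $kr$. Working in that subspace replaces $p/r$ by $k$. Since $\sqrt e<2$, the theorem follows. $\square$

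**Proof of Corollary 1.** Let $K$ be the factor in Theorem 1 or 2 for $a=\delta^2$ and $b=\rho^2$. Write $x=|x|u$ with $u$ a unit vector, and set

$$c=\frac{\rho^2/2-\delta^2}{\rho^2-\delta^2}\in(0,1),\qquad S=I-(1-c)uu^\top.$$

For every $y$, the function $z\mapsto f(y+S^{1/2}z)$ lies in the same class as $f$. Hence

$$\mathbb E|f(y+\delta S^{1/2}Z)|^2\le K\,\mathbb E|f(y+\rho S^{1/2}Z)|^2.$$

Average over $y\sim N(x,(1-c)\delta^2uu^\top)$. The argument on the left then has law $N(x,\delta^2I)$. The argument on the right is Gaussian with mean $x$, covariance $\rho^2I$ on $u^\perp$, and variance $c\rho^2+(1-c)\delta^2=\rho^2/2$ along $u$. Its density relative to $\mu_\rho$, at a point with $u$-coordinate $s$, is

$$\sqrt2\exp\Big(\frac{s^2}{2\rho^2}-\frac{(s-|x|)^2}{\rho^2}\Big)\le\sqrt2\,e^{|x|^2/\rho^2}\le\sqrt2\,e<4.\qquad\square$$

**Proof of Theorem 3.** We construct a random pair $(x,f)$ such that $f$ is large near $x$, while $\mathbb Ef(z)^2$ is small at every fixed $z$.

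Let $g(s)=\int_1^2\cos(\omega s/\delta)\,d\omega$. Then $|g|\le1$, and $\int g^2=\pi\delta$ by Plancherel's theorem. Moreover,

$$\mathbb Eg(s+\sigma Z_1)=\int_1^2\cos(\omega s/\delta)\,e^{-\omega^2\sigma^2/(2\delta^2)}\,d\omega. \tag{12}$$

Independently draw $u$ uniformly from the unit sphere, $t$ uniformly from $[\rho/2,\rho]$, and $\zeta_1,\dots,\zeta_k\sim N(0,I/p)$. Put

$$x=tu,\qquad w_i=u+\zeta_i,\qquad f(z)=\sum_{i=1}^kg(w_i\cdot(z-x)).$$

By (12), $\mathbb E_Zf(x+\delta Z)\ge\sum_ie^{-2|w_i|^2}$. Since $\mathbb E|w_i|^2=2$, two applications of Jensen's inequality give

$$\mathbb Ef(x+\delta Z)^2\ge e^{-8}k^2. \tag{13}$$

Now fix $z$. Given $(t,u)$, the variables $w_i\cdot(z-x)$ are independent, identically distributed Gaussians of variance $|z-x|^2/p$. Bounding the cross terms by (12),

$$\mathbb Ef(z)^2\le k\,\mathbb Eg(w_1\cdot(z-x))^2+k^2\,\mathbb Ee^{-|z-x|^2/(p\delta^2)}.$$

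For the first term, write $w_1\cdot(z-x)=w_1\cdot z-t(1+\zeta_1\cdot u)$. When $\zeta_1\cdot u\ge-1/2$, the average of $g^2$ over $t$ is at most $4\pi\delta/\rho$. The complementary event has probability at most $e^{-p/8}$.

For the second term, $|z-x|\le\rho/4$ forces $z\ne0$ and $u\cdot z/|z|\ge\sqrt3/2$. The sector of the unit ball over this cap lies in the ball of radius $1/\sqrt3$ centered at $z/(\sqrt3|z|)$. So the cap has probability at most $3^{-p/2}\le e^{-p/8}$. Altogether,

$$\mathbb Ef(z)^2\le k\Big(\frac{4\pi\delta}\rho+e^{-p/8}\Big)+k^2\Big(e^{-p/8}+e^{-\rho^2/(16p\delta^2)}\Big)\le\frac{16k\delta}\rho,$$

because each exponential is at most $\delta/(k\rho)$ by hypothesis.

Integrating over $z$ gives $\mathbb E\|f\|_\mu^2\le16k\delta/\rho$ for every $\mu$. Taking expectations in (4) and using (13), we get $e^{-8}k^2\le16\kappa k\delta/\rho$. $\square$

**Proof of Theorem 4.** Write $J[\mathbf h]=A^2+D^2$, where $A^2$ is the risk term of (2) and $D^2$ is the penalty. Conditioning on $X_j$ in (4) gives $\mathbb E|(h_i-h_j)(X_j+\delta Z)|^2\le\kappa\|h_i-h_j\|_\mu^2$. Apply the triangle inequality in $L^2$ over a uniform pair $(i,j)$ and the data of client $j$:

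$$\sqrt{G[\mathbf h]}\le A+\Big(\frac\kappa{n^2}\sum_{i,j}\|h_i-h_j\|_\mu^2\Big)^{1/2}. \tag{14}$$

With $\bar h=\frac1n\sum_ih_i$, the definition of $\nu$ gives

$$\frac1{n^2}\sum_{i,j}\|h_i-h_j\|_\mu^2=\frac2n\sum_i\|h_i-\bar h\|_\mu^2\le\frac2{n\nu}\sum_{\{i,j\}\in E}\|h_i-h_j\|_\mu^2=\frac{4D^2}{\lambda\nu}. \tag{15}$$

Thus $\sqrt{G[\mathbf h]}\le A+D\sqrt{4\kappa/(\lambda\nu)}$, and Cauchy–Schwarz yields (9).

For the converse, let $n=2$, so that $\nu=2$. Given $h_1,h_2\in\mathcal H$ and $|x|\le\rho$, set $X_i=x$, $Y_i=h_i(x+\delta Z)$ and $f=h_1-h_2$. Then $G[\mathbf h]=\frac12\mathbb E|f(x+\delta Z)|^2$ and $J[\mathbf h]=\frac\lambda4\|f\|_\mu^2$. The supremum of their ratio is $2\kappa/\lambda=4\kappa/(\lambda\nu)$. $\square$

**Proof of Corollary 2.** Work in $L^2(\mu)^n$, with $L$ acting on the client index, and put

$$Q_t[\mathbf u]=nJ[\mathbf u]+\frac1{2\gamma}\|\mathbf u-\mathbf h^t\|^2-\frac\lambda2\langle\mathbf u-\mathbf h^t,L(\mathbf u-\mathbf h^t)\rangle.$$

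Up to a constant, $Q_t$ is the sum of the local objectives in (3). It is therefore $1/\gamma$-strongly convex and is minimized over $\mathcal H^n$ at $\mathbf h^{t+1}$. By the choice of $\gamma$,

$$nJ[\mathbf u]\le Q_t[\mathbf u]\le nJ[\mathbf u]+\frac1{2\gamma}\|\mathbf u-\mathbf h^t\|^2.$$

In particular $J[\mathbf h^{t+1}]\le J[\mathbf h^t]$. Let $\mathbf u=(h,\dots,h)$. The segment from $\mathbf h^{t+1}$ to $\mathbf u$ lies in $\mathcal H^n$, so strong convexity gives $Q_t[\mathbf h^{t+1}]\le Q_t[\mathbf u]-\frac1{2\gamma}\|\mathbf u-\mathbf h^{t+1}\|^2$. Hence

$$nJ[\mathbf h^{t+1}]\le n\bar R[h]+\frac{\|\mathbf u-\mathbf h^t\|^2-\|\mathbf u-\mathbf h^{t+1}\|^2}{2\gamma}.$$

Summing over $t<T$ gives $J[\mathbf h^T]\le\bar R[h]+\lambda\|L\|\,\|h-h^0\|_\mu^2/(2T)$. Now apply (9). $\square$

**Proof of Proposition 1.** Let $V$ be uniform on $[-(1+1/p)\delta,(1+1/p)\delta]^p$ and independent of $Z$. At any point of $[-\delta,\delta]$, the density of $V_1+\delta'Z_1$ is at least

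$$\frac{\Pr(\delta'|Z_1|\le\delta/p)}{2\delta(1+1/p)}\ge\frac{1-1/(p+1)}{2\delta(1+1/p)}=\frac{(1+1/p)^{-2}}{2\delta},$$

where we used $\Pr(|Z_1|>s)\le e^{-s^2/2}$. Multiplying over coordinates, the density of $U$ is at most $e^2$ times that of $V+\delta'Z$. Since $|x+V|\le\rho'$, the claim follows. $\square$

**Proof of Proposition 2.** Let $\hat\mu$ be the empirical measure. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) together with Sauer's lemma. They state that, with probability at least $1-\beta$, every set $C$ in a class of VC dimension $d$ satisfies $\mu(C)-\hat\mu(C)\le\sqrt{\eta\,\mu(C)}$.

On this event, $\mu(C)\le2\hat\mu(C)+\min\{\eta,\mu(C)\}$. Take $C=\{|f|^2>s\}$ and integrate over $s$. By Markov's inequality,

$$\|f\|_\mu^2\le2\|f\|_{\hat\mu}^2+\int_0^\infty\min\{\eta,B^4/s^2\}\,ds=2\|f\|_{\hat\mu}^2+2B^2\sqrt\eta.$$

Insert this in (14) and split the square root. Then apply (15) with $\hat\mu$ in place of $\mu$, followed by Cauchy–Schwarz as before. $\square$

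**Proof of Corollary 3.** The cases $\Lambda=0$ and $\|f\|_{\mu_\rho}=0$ are trivial. For $|x|\le\rho$ and any $0<\delta\le\rho/2$, the Lipschitz bound and Corollary 1 give

$$|f(x)|\le\Lambda\delta+\mathbb E|f(x+\delta Z)|\le\Lambda\delta+2\sqrt{k\rho/\delta}\,\|f\|_{\mu_\rho}.$$

Let $D=(k\rho\Lambda\|f\|_{\mu_\rho}^2)^{1/3}$. If $D/\Lambda\le\rho/2$, the choice $\delta=D/\Lambda$ gives the bound $3D$. Otherwise, $\delta=\rho/2$ gives at most $D+\sqrt{8k}\,\|f\|_{\mu_\rho}$. $\square$

**Proof of Proposition 3.** (a) Take $f(z)=(\sum_lz_l-p/4)_+$ and $x=(1/2,\dots,1/2)$. Jensen's inequality gives $\mathbb Ef(x+\delta Z)^2\ge(p/4)^2$. Hoeffding's inequality gives $\|f\|_\mu^2\le(3p/4)^2e^{-p/32}$.

(b) Let $C=[-\rho/\sqrt r,\rho/\sqrt r]^r\times\{0\}^{p-r}$, which lies in the ball of radius $\rho$. For $x\in C$, the function

$$f_x(z)=\Big(1-\frac1{2r\delta}\sum_{l\le r}|z_l-x_l|\Big)_+$$

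is a network of the stated form with values in $[0,1]$, and $\mathbb Ef_x(x+\delta Z)\ge1/2$.

Choose a maximal set of centers in $C$ at pairwise $\ell_1$ distance at least $4r\delta$. The $\ell_1$ balls of that radius around the centers cover $C$. So the number $N$ of centers satisfies

$$N\ge\frac{(2\rho/\sqrt r)^r\,r!}{(8r\delta)^r}\ge\Big(\frac\rho{4e\delta\sqrt r}\Big)^r.$$

The corresponding sets $\{f_x>0\}$ are disjoint, so one of the functions has $\|f_x\|_\mu^2\le1/N$. Since $\mathbb Ef_x(x+\delta Z)^2\ge1/4$, the claim follows. $\square$

**Proof of Proposition 4.** The set $C$ above contains a grid of spacing $2\delta$ with $N\ge(\rho/(\delta\sqrt r))^r$ points. For a grid point $x$, let $f_x$ be the indicator of $\{z:-\delta<z_l-x_l\le\delta\text{ for all }l\le r\}$. This is a tree of depth $2r$ with $2r+1$ leaves, and

$$\mathbb Ef_x(x+\delta Z)^2=\Pr(|Z_1|\le1)^r\ge(2/3)^r.$$

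The $N$ sets are disjoint, so one of them has $\mu$-measure at most $1/N$. $\square$
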